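\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Pricing Consecutive Ad Slots in Advance:\\ Sharp Bounds for Arbitrary Qualities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the rich media market of Deng, Goldberg, Sun, Tang and Zhang, $m$ slots of varying quality lie on a line. A buyer needs $d$ consecutive slots and values them at $v$ times their total quality. We ask how much a publisher loses if, instead of running an optimal auction, it cuts the page into blocks and posts their prices before any buyer arrives. Buyers are drawn independently from known finite distributions.

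Let $k$ be the smaller of the number of peaks in the qualities and the number of dyadic size classes among the demands. We prove that the worst-case loss is a factor $(1+o(1))\ln k/\ln\ln k$. Over all pages with at most $m$ slots it is $(1+o(1))\ln\ln m/\ln\ln\ln m$. The bound holds for welfare, with anonymous prices and private demands. It also holds for revenue, with public demands and randomized personal prices. Blocks and prices are computed in polynomial time for arbitrary qualities, where exact optimization is NP-hard. The matching lower bound applies to every auction on fixed blocks and to every online algorithm. If buyers arrive in random order and prices may adapt, the leading constant is exactly $1/2$.

The previous guarantee for posted prices was $O(\log m/\log\log m)$ for welfare, from the theory of general interval valuations. Our method also gives the optimal leading constant in that theory.
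\end{abstract}

\section{Introduction}

A publisher who sells both large and small ads has to divide the page and to set prices. An optimal auction makes both decisions after all bids are known, so the shape of the page depends on the bids. A rate card makes both decisions first: it lists a few positions of fixed size, and advertisers book them as they come. A rate card is easy to understand and leaves no reason to bid strategically. Its apparent weakness is that it must choose between one large ad and several small ones without knowing who will show up.

Deng, Goldberg, Sun, Tang and Zhang~\cite{DGSTZ} introduced the consecutive demand model in order to compare pricing methods in such markets. They gave an efficient optimal auction when the slot qualities have a constant number of peaks. They showed that revenue maximization is NP-hard for arbitrary qualities and that market clearing prices need not exist. Their comparison between the optimal auction and the price based methods was experimental.

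We determine the worst-case gap between the optimal auction and prices set in advance, for arbitrary qualities and up to lower order terms. The gap is governed by the number of peaks, the parameter that controls computation in~\cite{DGSTZ}, and by the number of essentially different ad sizes. It is unbounded, but it grows more slowly than $\ln\ln m$ on a page with $m$ slots.

\subsection{Our Modeling Approach and Results}

\begin{itemize}
\item {\bf Items.} There are $m$ slots on a line, with arbitrary nonnegative qualities. We write $h$ for the number of peaks.
\item {\bf Buyers.} Each buyer has a value $v$ per unit of quality and a sharp demand for $d$ consecutive slots. These pairs are independent across buyers, with known finite distributions. Let $K$ be the number of different values of $\lfloor\log_2 d\rfloor$ among the possible demands, and put
\[
k=\min\{h,K\}\le 1+\log_2 m .
\]
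\item {\bf Layouts.} A layout is a family of disjoint intervals of slots, called blocks. A block carries at most one ad. If the block is longer than the ad, the remaining slots stay blank.
\end{itemize}

\noindent{\bf Pricing mechanisms.} The loss of a mechanism is the ratio of the optimal expected welfare, or the optimal Bayesian revenue, to what the mechanism obtains. For revenue, demands are public, as in~\cite{DGSTZ}. For both objectives we prove the following worst-case losses as $k\to\infty$.

\begin{center}
\begin{tabular}{lll}
\hline
Class of mechanisms & Loss of the best one & Theorems\\
\hline
Static prices on a fixed layout, any order & $(1+o(1))\ln k/\ln\ln k$ & \ref{thm:main}, \ref{thm:lower}\\
All auctions on a fixed layout & $(1+o(1))\ln k/\ln\ln k$ & \ref{thm:main}, \ref{thm:lower}\\
All online mechanisms, worst order & $(1+o(1))\ln k/\ln\ln k$ & \ref{thm:main}, \ref{thm:lower}\\
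All online mechanisms, random order & $(\frac12+o(1))\ln k/\ln\ln k$ & \ref{thm:random}\\
\hline
\end{tabular}
\end{center}

The first line is the main result, and its upper bound is attained in polynomial time. The prices are anonymous for welfare, and personal and randomized for revenue. The other lines show that, in the worst case, little is gained by giving up only the posted prices or only the fixed layout.

The proof has two parts. First, we show that all of a fractional allocation, except for a \emph{core} containing $O(k\log k)$ ads in expectation, can be replaced by a fixed layout at constant loss. This uses the product form of the valuations, which lets us move ads to other places on the page. Second, we show that a core with $M$ ads in expectation costs only a factor $(1+o(1))\ln M/\ln\ln M$. For this we measure distance along the page by the dual solution of the problem of choosing the best layout, and we average over windows of all lengths.

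\subsection{Related Works}

The closest work is that of Chawla, Miller and Teng~\cite{CMT}. They allow arbitrary values for intervals whose lengths differ by a factor of at most $L$. They show that static anonymous prices on a partition of the line lose a factor $O(\log L/\log\log L)$ in welfare. This matches, up to a constant factor, a lower bound of Im and Wang~\cite{IW} for online algorithms. To our knowledge it was also the best guarantee for posted prices in the consecutive demand model with arbitrary qualities. Since $K\le 2+\log_2L$, our bound is exponentially smaller there. Corollary~\ref{cor:general} also gives the sharp constant in their general model.

We borrow several ideas. Our plans extend the fractional unit allocations of~\cite{CMT} by allowing ads to move, and the case distinction in Lemma~\ref{lem:mass} is akin to their split into heavy and light jobs. Our lower bound places a hierarchy of rare buyers, in the manner of~\cite{IW,CMT}, inside a single quality sequence. The accounting by revenue and utility is that of Feldman, Gravin and Lucier~\cite{FGL}. Applying prophet inequalities to virtual values goes back to Chawla, Hartline, Malec and Sivan~\cite{CHMS}. We also use linear grouping~\cite{FL} and the local ratio algorithm for interval selection~\cite{BBFNS,BD}. When all bids are known in advance, that algorithm approximates the optimal allocation within a factor $2$.

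Sharp demands without consecutiveness are studied in~\cite{CDGZ,BFM}. Other auctions for ads of different sizes appear in~\cite{CKSW,ABMMP,BBCK}, and auctions over a given list of page templates in~\cite{BCKKK}. Braun, Buttkus and Kesselheim~\cite{BBK} study posted prices for product valuations with unit demands and monotone hazard rates.

\subsection{Organization}

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:single} turns plans into prices and treats a single peak. Section~\ref{sec:multi} proves the upper bound for arbitrary qualities, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:random} treats random arrival order.

\section{Preliminaries}\label{sec:pre}

Slot $j\in[m]$ has quality $q_j\ge0$, and $q(I)=\sum_{j\in I}q_j$. A peak is a local maximum of the qualities, where a plateau counts once and may lie at an end of the page. Thus the page can be cut into at most $2h$ intervals on which the qualities are monotone. We call them \emph{runs}. For an interval $B$, let $Q_d(B)$ be the largest quality of $d$ consecutive slots in $B$, or $0$ if $|B|<d$. We write $z^+=\max\{z,0\}$.

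There are $n$ buyers. Independently of the others, buyer $i$ has type $t=(v,d)$ with probability $f_i(t)$, where $v\ge0$ and $d\in[m]$. Her value for an interval $B$ is $vQ_d(B)$. The qualities and the distributions are listed in the input. We write $\OPT$ for the expected maximum welfare of an allocation of disjoint intervals.

\subsection{Posted Prices}

A mechanism has a \emph{fixed layout} if it chooses a layout independently of the types and puts each winning ad inside a block of its own. With \emph{static prices}, every buyer also has a price list for some of the blocks, fixed before the sale. The prices are \emph{anonymous} if all lists are equal. Buyers arrive in an arbitrary order that is independent of the types and of the seller's coins. Each takes an unsold listed block of maximum utility, or nothing if that is best. Choosing truthfully is a dominant strategy.

An \emph{online algorithm} knows the distributions and learns the identity and type of each arriving buyer. It then irrevocably gives her a free interval or nothing. It needs no layout. The following example from~\cite{FGL} explains why we price blocks.

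\begin{example}[Anonymous slot prices lose a linear factor]
Let all qualities be $1$. The first buyer has type $(1,1)$ and the second has type $(1-1/m,m)$. If the second buyer is willing to pay for all slots, then some slot costs less than $1$ and the first buyer takes one. So the welfare is at most $1$, while $m-1$ is possible.
\end{example}

\subsection{Bayesian Revenue}

Whenever we discuss revenue, each demand $d_i$ is fixed and public, and an indifferent buyer breaks ties as the seller recommends. Let $\REV$ be the largest expected revenue of a Bayesian incentive compatible and interim individually rational mechanism. We use Myerson's theory in its form for finite distributions.

\begin{lemma}[From \cite{My81,El07,CDW}]\label{lem:myerson}
There are nondecreasing functions $\phi_i$, the ironed virtual values, which are computable in polynomial time and have the following properties.

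\noindent a) $\REV$ is at most the expected maximum welfare of the \emph{virtual market}, in which each value $v_i$ is replaced by $\phi_i(v_i)^+$.

\noindent b) Suppose that the quality $T(v)$ given to buyer $i$ is nondecreasing in her value $v$ and depends only on $\phi_i(v)$. Then there are efficiently computable payments $c(v)\ge0$ such that $vT(v)-c(v)\ge\max\{0,vT(v')-c(v')\}$ for all $v,v'$, and $\E[c(v_i)]=\E[\phi_i(v_i)T(v_i)]$.
\end{lemma}

We apply part b) to the following kind of rule. Fix a set of options, each with a quality and a cost, including the empty option with quality and cost $0$. A \emph{cost rule} gives nothing when $\phi_i(v)\le0$. For each positive virtual value $\phi$, it gives an option maximizing $\phi\cdot\text{quality}-\text{cost}$. Adding the optimality conditions for two virtual values shows that the quality is nondecreasing. Two values that receive the same option pay the same. So a cost rule is implemented by a price list whose expected revenue is the expected virtual welfare of the rule.

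\subsection{Requests and Plans}

A \emph{request} is a triple $a=(i,t,I_a)$, where $t=(v_a,d_a)$ is a type of buyer $i$ and $I_a$ is an interval of length $d_a$. Its weight is $w_a=v_aq(I_a)$. Consider the linear program
\begin{equation}\label{eq:lp}
\max\sum_a x_aw_a\quad\text{s.t.}\quad
\sum_{a=(i,t,\cdot)}x_a\le f_i(t)\ \ \forall i,t,\qquad
\sum_{a:\,j\in I_a}x_a\le1\ \ \forall j,\qquad x\ge0 .
\end{equation}
The probabilities with which an optimal allocation grants the requests form a feasible solution. Hence the optimum $W$ of~\eqref{eq:lp} is at least $\OPT$.

From now on, a \emph{set of requests} $A$ comes with positive weights and with positive masses $x_a$ that satisfy the constraints of~\eqref{eq:lp}. Its mass is $\sum_{a\in A}x_a$, and its value is $W(A)=\sum_{a\in A}x_aw_a$. We may split a request into copies that share its mass.

\begin{definition}
A \emph{plan} for $A$ with \emph{load} $\Lambda$ consists of a layout and numbers $y_{aB}\ge0$ such that $\sum_By_{aB}\le x_a$ for every $a\in A$ and $\sum_ay_{aB}\le\Lambda$ for every block $B$. Its value is $\sum_{a,B}y_{aB}\,v_aQ_{d_a}(B)$.
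\end{definition}

A plan may send $a$ to a block that does not contain $I_a$. Multiplying a plan of load $1$ by $\eps\le1$ gives a plan of load $\eps$.

\section{Static Prices for the Single Peak Case}\label{sec:single}

Both lemmas of this section will be used again for general pages. The first holds for arbitrary qualities and says that prices recover almost all the value of a lightly loaded plan.

\begin{lemma}\label{lem:prices}
Given a plan of load $\eps$ and value $V$, the following static prices on its layout can be found in polynomial time.

\noindent a) Anonymous prices with expected welfare at least $V/(1+\eps)$.

\noindent b) If the plan is for the virtual market, randomly drawn personal price lists with expected revenue at least $V/(1+\eps)$.
\end{lemma}

\begin{proof}
In both parts we give buyer $i$ a target block $B_i$, possibly none, and a number $g_i$. They depend only on her type and on independent coins of her own, and $\sum_i\Pr[B_i=B]\le\eps$ for each block $B$. Put
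\[
G_B=\sum_i\E\big[g_i\one\{B_i=B\}\big],\qquad p_B=G_B/(1+\eps).
\]
We will write the objective as $\sum_{B\text{ sold}}p_B+\sum_is_i$. Here $s_i\ge0$ always, and $s_i\ge g_i-p_{B_i}$ if $B_i$ is unsold when $i$ arrives. Whether a given block is unsold at that moment is independent of $(B_i,g_i)$. Therefore
\begin{align*}
\sum_i\E[s_i]&\ge\sum_B\Pr[B\text{ is never sold}]\sum_i\E\big[(g_i-p_B)^+\one\{B_i=B\}\big]\\
&\ge\sum_B\Pr[B\text{ is never sold}]\,(G_B-\eps p_B).
\end{align*}
As $G_B-\eps p_B=p_B$, the expected objective is at least $\sum_BG_B/(1+\eps)$. It remains to define the targets so that $\sum_BG_B\ge V$.

a) If buyer $i$ has type $t$, let her target be $B$ with probability $\sum_{a=(i,t,\cdot)}y_{aB}/f_i(t)$. Let $g_i$ be her value for the target. Post the prices $p_B$, and let $s_i$ be her utility.

b) Keep the layout and solve the following linear program. Here $\phi$ ranges over the positive virtual values of buyer $i$, and $f_i(\phi)$ is the probability of $\phi$.
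\[
\max\sum_{i,\phi,B}z_{i\phi B}\,\phi\,Q_{d_i}(B)\quad\text{s.t.}\quad
\sum_Bz_{i\phi B}\le f_i(\phi),\qquad\sum_{i,\phi}z_{i\phi B}\le\eps,\qquad z\ge0 .
\]
Its optimum is at least $V$. Let $\lambda_B$ be the optimal dual variable of block $B$. For each $i$ and $\phi$, draw the block $B$ with probability $z_{i\phi B}/f_i(\phi)$, and the empty option otherwise. Use a single uniform random number for all the draws of buyer $i$, so that she has polynomially many possible outcomes.

By complementary slackness, every outcome is a cost rule with costs $\lambda_B$. It therefore gives a price list. Let $B_i$ be the block that the rule assigns to her value, and let $g_i$ be its price. By Lemma~\ref{lem:myerson}, $\sum_BG_B$ is the optimum of the program, where the expectations include the draws.

Now delete from each list every block $B$ priced below $p_B$. If buyer $i$ buys $B$, let $s_i$ be her payment minus $p_B$. If she buys nothing, let $s_i=0$. Then $s_i\ge0$. If her target was deleted, then $g_i-p_{B_i}<0$. If it is listed and unsold, it is still a best choice for her, so she takes it and $s_i=g_i-p_{B_i}$.
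\end{proof}

Next we show that a fixed layout loses only a constant on a run, however many ad sizes there are.

\begin{lemma}\label{lem:run}
Suppose that all requests of $A$ lie in one run. In polynomial time we can find a plan for $A$ inside that run with load $1$ and value at least $W(A)/107$.
\end{lemma}

\begin{proof}
By symmetry and scaling, let the run be $[r]$ with $1=q_1\ge\dots\ge q_r$. Write $I_a=[l_a,e_a]$. Call $a$ \emph{short} if $d_a\le l_a/4$, and \emph{long} otherwise.

\medskip\noindent{\bf Short requests.} Fix an integer $z$ and consider the short requests with $2^{z+1}\le l_a<2^{z+2}$. They have $d_a<2^z$ and lie in $[2^{z+1},5\cdot2^z)$. The slot constraints give $\sum x_ad_a\le3\cdot2^z$.

Sort these requests by nonincreasing demand and cut them into groups of mass $1$, the last possibly lighter. Give each group a block whose length is its largest demand. Except for the first group, this length is at most the sum of $x_ad_a$ over the preceding group. So each length is at most $2^z$, and their sum is at most $4\cdot2^z$.

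Pack the blocks in order into bins of size $2^z$, opening a new bin only when the next block does not fit. Two consecutive bins hold more than $2^z$, so at most seven bins are used. Place the bin whose groups have the largest value on the slots $[2^z,2^{z+1})$. Its requests move to the left and lose no quality. These ranges of slots are disjoint for different $z$. We obtain a plan with at least $1/7$ of the value of the short requests.

\medskip\noindent{\bf Long requests.} These satisfy $e_a<5d_a$. Let $S(e)=q_1+\dots+q_e$, which is subadditive. Say that $a$ has level $j$ if $2^j\le S(e_a)<2^{j+1}$. For any integer $j$, let $b_j$ be the largest $e\in\{0,\dots,r\}$ with $S(e)<2^{j+1}$. A request of level $j$ has $e_a\le b_j$. For such a request put
\[
y_a=x_a\,q(I_a)/2^{j+1}\le x_a .
\]
By the slot constraints, these numbers sum to at most $S(b_j)/2^{j+1}<1$. Suppose that a block $B_j$ satisfies $Q_{d_a}(B_j)\ge2^j/10$ for all long requests of level $j$. Sending the amounts $y_a$ to $B_j$ then recovers $1/20$ of their value.

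Let $2^J\le S(r)<2^{J+1}$. For $j\in\{J-1,J\}$ we take $B_j=[r]$, since $S(d_a)\ge S(e_a)/5$. For $0\le j\le J-2$ we take $B_j=(b_{j-2},\,b_{j-2}+b_j]$. We have
\[
S(b_{j-2})+S(b_j)<2^{j+2}\le S(r),
\]
so subadditivity gives $b_{j-2}+b_j<r$ and $b_{j-2}+b_j\le b_{j+1}$. Thus these blocks lie in the run, and those whose levels are congruent modulo $3$ are disjoint. The first $e_a$ slots of $B_j$ have quality at least $S(e_a)-S(b_{j-2})\ge2^{j-1}$. The first $d_a$ slots have at least a fifth of this, as required.

So five plans cover all levels: one for each residue and one for each of the top two levels. The best has at least $1/100$ of the value of the long requests. We return the better of this plan and the plan for short requests.
\end{proof}

\begin{theorem}
If the qualities have a single peak, static prices computable in polynomial time obtain welfare at least $\OPT/216$. With public demands, randomized personal static prices obtain revenue at least $\REV/216$.
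\end{theorem}

\begin{proof}
Solve~\eqref{eq:lp}. The requests that contain a fixed peak slot have mass at most $1$, so they form a plan on the single block $[m]$. The others lie in two disjoint runs, where Lemma~\ref{lem:run} applies. The better of the two resulting plans has value at least $W/108$. Apply Lemma~\ref{lem:prices} with $\eps=1$. For revenue, start from the virtual market.
\end{proof}

\section{Multiple Peaks Case}\label{sec:multi}

We now allow arbitrary qualities. The first step isolates a small core. Throughout, let
\[
M(k)=k(2\log_2k+11).
\]

\begin{lemma}\label{lem:core}
For any set of requests $A$, we can find in polynomial time a subset $C$ of mass at most $M(k)$, and a plan of load $1$ and value $V_0$, such that $W(A)\le107\,V_0+W(C)$.
\end{lemma}

\begin{proof}
{\bf Case 1: $k=h$.} Cut the page into at most $2h$ runs. Let $C$ consist of the requests that lie in no single run. Each contains the last slot of some run, so $C$ has mass at most $2h$. Apply Lemma~\ref{lem:run} in each run and take the union of the plans.

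\medskip\noindent{\bf Case 2: $k=K$.} For integers $s$ and $j$, the \emph{cell} $(s,j)$ consists of the requests with $2^s\le d_a<2^{s+1}$ and $2^j\le v_a<2^{j+1}$. Sort each cell by nonincreasing demand and cut it into groups of mass $1$, the last possibly lighter. Call a group \emph{backed} if the next group of its cell exists and has mass $1$. Let $A_1$ be the union of the backed groups. In each cell, the requests outside $A_1$ have mass less than $2$.

\emph{Backed groups.} We select requests of $A_1$ with disjoint intervals, at most one from each group, and with total weight at least $W(A_1)/2$. This is the local ratio argument of~\cite{BBFNS,BD}. Write $a\sim b$ if the intervals of $a$ and $b$ meet or the two lie in the same group. In particular $a\sim a$. Order $A_1$ by right endpoint and define successively
\[
r_a=\Big(w_a-\sum_{b<a,\ b\sim a}r_b\Big)^+ .
\]
Then $w_a\le\sum_{b\le a,\,b\sim a}r_b$, with equality if $r_a>0$. Scan in reverse order, and select $a$ if $r_a>0$ and no request $b\sim a$ has been selected. For every $b$ with $r_b>0$ there is a selected $a\ge b$ with $a\sim b$. So the selected weight is at least $\sum_br_b$. On the other hand, if $a\ge b$ and $a\sim b$, then $a$ is in the group of $b$ or $I_a$ contains the right endpoint of $I_b$. For fixed $b$, such requests have mass at most $2$. Hence $W(A_1)\le2\sum_br_b$.

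Use the selected intervals as blocks. Fill the block $I_a$ with the whole group that follows the group of $a$. Each request $b$ in that group has $v_b\ge v_a/2$ and $d_a/2\le d_b\le d_a$. Two intervals of length $d_b$ inside $I_a$ cover it, so $Q_{d_b}(I_a)\ge q(I_a)/2$. The block thus has value at least $w_a/4$. No group is used twice. We get a plan of load $1$ and value at least $W(A_1)/8$.

\emph{The remaining requests.} Fix a size class $s$, and consider its requests outside $A_1$. If their mass is less than $1$, put them all in $C$. Otherwise let $j_s$ be the largest $j$ such that those with $v_a\ge2^j$ have mass at least $1$. Put $Q^{(s)}=Q_{2^s}([m])$. Sending one unit of that mass to the single block $[m]$ gives a plan of value $U_s\ge2^{j_s}Q^{(s)}$.

Every request of the class has $q(I_a)\le2Q^{(s)}$. Let $g=\lceil\log_2K\rceil+4$. The remaining requests in the cells with $j\le j_s-g$ have value at most
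\[
\sum_{j\le j_s-g}2\cdot2^{j+1}\cdot2Q^{(s)}=16\cdot2^{j_s-g}Q^{(s)}\le U_s/K .
\]
Put those in the cells with $j>j_s-g$ into $C$. Their mass is less than $2g+1$, by the choice of $j_s$.

Summing over the classes, $C$ has mass at most $K(2g+1)\le M(K)$. Let $V_0$ be the largest value among the plans constructed. Then $W(A)\le8V_0+V_0+W(C)$.
\end{proof}

The second step handles the core, and it does not move any request. For a set of requests $C$, a number $\Lambda>0$ and an interval $B$, define
\[
\pi_\Lambda(B)=\max\Big\{\sum_{a\in C:\,I_a\subseteq B}y_aw_a\ :\ 0\le y_a\le x_a,\ \sum_ay_a\le\Lambda\Big\}.
\]
Let $\Pi_\Lambda$ be the maximum of $\sum_B\pi_\Lambda(B)$ over all layouts. Dynamic programming along the page finds this maximum, and with it a plan of load $\Lambda$ and value at least $\Pi_\Lambda$.

The incidence matrix of slots and intervals is totally unimodular. By linear programming duality there is a nonnegative measure $\mu$ on the slots with
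\begin{equation}\label{eq:dual}
\mu([m])=\Pi_\Lambda,\qquad\mu(B)\ge\pi_\Lambda(B)\quad\text{for every interval }B .
\end{equation}
We also note that
\begin{equation}\label{eq:top}
W\big(\{a\in C:\ I_a\subseteq B,\ \Lambda w_a>\theta\}\big)\le\pi_\Lambda(B)\qquad\text{whenever }\theta\ge\pi_\Lambda(B).
\end{equation}
Indeed, a mass $\Lambda$ of these requests would be worth more than $\theta$. So their mass is less than $\Lambda$, and all of them can be taken in the definition of $\pi_\Lambda(B)$.

\begin{lemma}\label{lem:mass}
If $C$ has mass at most $M$, where $M\ge1$, then for all $\Lambda>0$ and $R>1$,
\[
W(C)\le\Big(1+\frac{2eR}{\Lambda}+\frac{\ln M}{\ln R}\Big)\Pi_\Lambda .
\]
\end{lemma}

\begin{proof}
Assume that $C$ is nonempty, so that $\Pi=\Pi_\Lambda>0$. Put $\ell_a=\mu(I_a)+\Pi/M$. The slot constraints and the bound on the mass give
\begin{equation}\label{eq:length}
\sum_{a\in C}x_a\ell_a\le2\Pi .
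\end{equation}
By~\eqref{eq:top} with $B=[m]$, the requests with $\Lambda w_a>\Pi$ have value at most $\Pi$. By~\eqref{eq:length}, those with $\Lambda w_a\le eR\ell_a$ have value at most $2eR\Pi/\Lambda$. It remains to bound the value of
\[
C'=\{a\in C:\ eR\ell_a<\Lambda w_a\le\Pi\}.
\]

Represent the slots, in order, by adjacent closed segments of $[0,\Pi]$, where slot $j$ has length $\mu(\{j\})$. Fix $\theta>0$. For real $z$, let $B_z$ be the set of slots whose segments lie in the window $[z,z+\theta]$. It is an interval or is empty. Its measure $\mu(B_z)$ is at most the length of $[z,z+\theta]\cap[0,\Pi]$. Hence $\mu(B_z)\le\theta$ and $\int\mu(B_z)\,dz\le\theta\Pi$. By~\eqref{eq:dual} and~\eqref{eq:top},
\[
\sum_{a\in C:\ \Lambda w_a>\theta}x_aw_a\one\{I_a\subseteq B_z\}\le\mu(B_z).
\]
The set of $z$ with $I_a\subseteq B_z$ has length $(\theta-\mu(I_a))^+\ge(\theta-\ell_a)^+$. Integrating over $z$ gives
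\[
\sum_{a\in C:\ \Lambda w_a>\theta}x_aw_a\,(\theta-\ell_a)^+\le\theta\,\Pi .
\]
Divide by $\theta^2$ and integrate over $\Pi/M\le\theta\le\Pi$. The right side becomes $\Pi\ln M$. For $a\in C'$, the range $[\ell_a,eR\ell_a]$ lies inside $[\Pi/M,\Pi]$ and below $\Lambda w_a$. So the coefficient of $x_aw_a$ on the left is at least
\[
\int_{\ell_a}^{eR\ell_a}\frac{\theta-\ell_a}{\theta^2}\,d\theta=\ln(eR)-1+\frac1{eR}\ge\ln R .
\]
Therefore $W(C')\le\Pi\ln M/\ln R$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a function $\rho(k)=(1+o(1))\ln k/\ln\ln k$ with the following property. For arbitrary qualities and independent buyers with finite distributions, we can compute in polynomial time:

\noindent a) a layout and static anonymous prices with expected welfare at least $\OPT/\rho(k)$, even when demands are private;

\noindent b) when demands are public, a layout and randomized personal static prices with expected revenue at least $\REV/\rho(k)$.

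\noindent Both guarantees hold for every fixed arrival order. In particular, on $m$ slots the loss is at most $(1+o(1))\ln\ln m/\ln\ln\ln m$.
\end{theorem}

\begin{proof}
Solve~\eqref{eq:lp}, using the virtual market for part b). Apply Lemma~\ref{lem:core}, and put $M=M(k)$. For $\eps\le1$ we have two plans of load $\eps$: the plan of that lemma multiplied by $\eps$, and the plan attaining $\Pi_\eps$ for the core. Apply Lemma~\ref{lem:prices} to the better one. By Lemma~\ref{lem:mass}, the prices obtain at least $W/\rho$, where
\[
\rho=(1+\eps)\Big(1+\frac{107+2eR}{\eps}+\frac{\ln M}{\ln R}\Big).
\]
For large $k$ choose
\begin{equation}\label{eq:param}
\eps=\frac1{\lceil\ln\ln M\rceil},\qquad R=\frac{\ln M}{(\ln\ln M)^3}.
\end{equation}
The middle term is $O(\ln M/(\ln\ln M)^2)$. Also $\ln R=(1-o(1))\ln\ln M$ and $\ln M=(1+o(1))\ln k$. This gives the stated bound. For the finitely many other $k$, take $\eps=1$ and $R=2$. The last assertion follows from $k\le1+\log_2m$.
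\end{proof}

Equilibrium prices for single slots may fail to exist~\cite{DGSTZ}. Selling the blocks of our layout restores existence at the same loss.

\begin{corollary}
Take the blocks of Theorem~\ref{thm:main}a) as the goods, with each ad confined to one block. Then a competitive equilibrium exists for every profile of types, and its expected welfare is at least $\OPT/\rho(k)$.
\end{corollary}

\begin{proof}
The buyers have unit demand over blocks. Such a market has a competitive equilibrium, and every equilibrium allocation is a matching of maximum weight~\cite{SS71}. The outcome of the posted prices is one of the feasible matchings.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

All buyers agree on the quality of each slot, so a hard instance cannot simply give each buyer her own favorite position. We obtain such positions by giving each buyer her own length scale.

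Fix a large integer $D$ and take a complete binary tree with levels $0,\dots,D$. Number its $N=2^{D+1}-1$ nodes by $1,\dots,N$, deeper levels first. A node $u$ at level $j$ has \emph{weight} $\beta_u=2^{-j}$, so each level has weight $1$.

Node $u$ owns a \emph{band} $H_u$ of $D^{2u}$ consecutive slots, each of quality $D^{-u}$. The \emph{zone} $Z_u$ of a leaf is its band. The zone of an internal node consists of the zone of its left child, its own band, and the zone of its right child, in this order. The page is the zone of the root. Thus
\begin{equation}\label{eq:size}
|Z_u|\le2D^{2u},\qquad m\le2D^{2N}.
\end{equation}

Let $\delta=1/(D\ln D)$. At each internal node $u$ there are $n_0$ buyers with public demand $|Z_u|$. Each is independently \emph{active} with probability $\delta/n_0$. Her value per unit of quality is $\beta_uD^{-u}$ if she is active, and $0$ otherwise. Clearly $h,K\le N$.

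We identify the interval given to a buyer with the slots on which her ad is shown. An active buyer at $u$ is \emph{served} if her interval meets $H_u$. The \emph{score} of an allocation is the sum of $\beta_u$ over the served buyers.

\begin{lemma}\label{lem:tree}
For every $n_0\ge1$ the following hold.

\noindent a) $\REV=\OPT\ge\delta D(1-1/\ln D)$.

\noindent b) The expected welfare of any allocation rule is at most its expected score plus $4\delta$.

\noindent c) The interval of a served buyer at $u$ contains the zone of a child of $u$. No buyer in the subtree of that child is served.
\end{lemma}

\begin{proof}
a) Give $Z_u$ to an active buyer at $u$ if no other buyer at $u$ or at an ancestor of $u$ is active. The zones given out are disjoint. The condition holds with probability at least $1-\delta D$, and her value is at least $\beta_u$. Summing over the $D$ internal levels gives the bound. Each buyer has only one positive value, so it is truthful to allocate optimally and charge the winners their full values. Hence $\REV=\OPT$.

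b) Let $I$ have length $|Z_u|$. The bands with numbers below $u$ have total quality at most $2D^{u-1}$. Those with numbers above $u$ contribute at most $|Z_u|D^{-u-1}\le2D^{u-1}$ to $q(I)$. So an active buyer at $u$ gets value at most $\beta_u$ from $H_u$ and at most $4\beta_u/D$ from other slots. The latter amounts sum to $4\delta$ in expectation.

c) The interval has length $|Z_u|$ and meets $H_u$. If it starts at or before the left end of $Z_u$, it contains the zone of the left child. Otherwise it ends beyond the right end of $Z_u$ and contains the zone of the right child. The zone of a child contains all the bands of its subtree.
\end{proof}

\begin{lemma}\label{lem:fixed}
Every mechanism with a fixed layout has expected score at most $\delta(\log_2(1/\delta)+11)$.
\end{lemma}

\begin{proof}
Condition on the layout. For a block $B$, let $\beta$ be the total weight of the leaves whose zones lie in $B$. These numbers sum to at most $1$ over the blocks. If a buyer at $u$ can be served inside $B$, then $Z_u$ meets $B$, and $\beta_u\le2\beta$ by Lemma~\ref{lem:tree}c).

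At level $j$, all but at most two of the zones that meet $B$ lie inside $B$. So the nodes of these zones have weight at most $\beta+2\cdot2^{-j}$. The block holds one buyer. We bound her weight by $\delta\beta$ plus the total weight of the heavier active buyers who can be served in $B$. The expected score of $B$ is then at most
\[
\delta\beta+\sum_{j:\ \delta\beta<2^{-j}\le2\beta}\delta\,(\beta+2\cdot2^{-j})\le\delta\beta\,\big(\log_2(1/\delta)+11\big).
\]
Sum over the blocks.
\end{proof}

\begin{lemma}\label{lem:online}
Let $n_0=1$, and let the buyers arrive in the order of their nodes. Every online algorithm has expected score at most $\delta(\log_2T+6)$, where $T=\lceil D\ln^2D\rceil$.
\end{lemma}

\begin{proof}
Condition on the coins of the algorithm. Call an internal node \emph{open} if its buyer would be served were she active. This is determined before she arrives. So the expected score is $\delta$ times the expected weight of the open nodes.

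Call a node \emph{sparse} if its subtree has fewer than $T$ open nodes. Call it \emph{lucky} if its subtree has at least $T$ open nodes and none of their buyers is active. For a node to be lucky, the first $T$ open nodes in its subtree must all have inactive buyers. This has probability at most $(1-\delta)^T\le1/D$. By Lemma~\ref{lem:tree}c), every open node has a sparse child or a lucky child. The nodes with a lucky child have expected weight at most $D\cdot2/D=2$.

Descendants of sparse nodes are sparse. Consider the maximal sparse nodes $r$. Their subtrees are disjoint, so $\sum_r\beta_r\le1$. An open node with a sparse child is the parent of such an $r$, or lies in the subtree of one. The parents have total weight at most $2$. In the subtree of $r$, the nodes of weight at least $\beta_r/T$ occupy at most $\log_2T+1$ levels, each of weight $\beta_r$. The other open nodes there number fewer than $T$ and weigh at most $\beta_r$ in total. The expected weight of all open nodes is thus at most $2+2+(\log_2T+2)$.
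\end{proof}

\begin{theorem}\label{thm:lower}
For every large $k$ there is a market with public demands, at most $k$ peaks and at most $k$ size classes, together with an arrival order, such that $\REV=\OPT$ and the following holds. Every mechanism with a fixed layout, and every online algorithm, has expected welfare at most
\[
(1+o(1))\,\frac{\ln\ln k}{\ln k}\,\OPT .
\]
The same bound holds for revenue under individual rationality. For every large $m$ there is likewise a market with at most $m$ slots for which the bound is $(1+o(1))\frac{\ln\ln\ln m}{\ln\ln m}\OPT$.
\end{theorem}

\begin{proof}
Take $n_0=1$. By the three lemmas, the welfare is at most $(1+o(1))\,\delta\log_2D$, while $\OPT\ge(1-o(1))\,\delta D$. Under individual rationality, expected revenue is at most expected welfare. Given $k$, take the largest $D$ with $N\le k$. Then $D=(1-o(1))\log_2k$, and $D/\log_2D=(1+o(1))\ln k/\ln\ln k$. Given $m$, use~\eqref{eq:size} and take the largest $D$ with $2D^{2N}\le m$. Then $D=(1-o(1))\log_2\ln m$.
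\end{proof}

The same arguments determine the leading constant in the theorem of Chawla, Miller and Teng.

\begin{corollary}\label{cor:general}
Let independent buyers with finite distributions have arbitrary nonnegative values for intervals with lengths in $[d_{\min},d_{\max}]$. Let them value a block by its best subinterval, and suppose that $d_{\max}/d_{\min}\le L$. Then static anonymous prices computable in polynomial time lose a factor of at most $(1+o(1))\ln L/\ln\ln L$ in welfare. In worst-case order, no online algorithm has a smaller leading constant.
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:prices}a) and~\ref{lem:mass} do not use the product form of the weights. Solve~\eqref{eq:lp} with a request for each buyer, type and admissible interval. Put $g=\lceil\ln L\rceil$ and cut the page every $gd_{\max}$ slots. For some offset, the requests that are cut have value at most $W/g$. In each piece, the slot constraints bound the mass by $M=gL$. Apply Lemma~\ref{lem:mass} to each piece, with $\Lambda=\eps$ and the parameters~\eqref{eq:param}, and price the union of the plans.

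For the lower bound, shrink every band to one slot. Let an active buyer at $u$ want only $Z_u$, at value $\beta_u$. The lengths now differ by a factor of at most $N$, and welfare equals score. Parts a) and c) of Lemma~\ref{lem:tree} still hold, and so does Lemma~\ref{lem:online}. Take the largest $D$ with $N\le L$.
\end{proof}

\section{Random Arrival Order}\label{sec:random}

Lemma~\ref{lem:fixed} does not depend on the arrival order, so a random order does not improve the worst case for a fixed layout. It does help a seller who uses \emph{adaptive prices}, that is, who offers each buyer a price list for the free intervals that may depend on the past.

\begin{lemma}\label{lem:clock}
In uniformly random order, some online algorithm has expected welfare at least $(2-o(1))\frac{\ln\ln k}{\ln k}\OPT$.
\end{lemma}

\begin{proof}
Let $\mathrm{ON}$ be the best expected welfare of an online algorithm. By Lemma~\ref{lem:prices}, every plan of load $1$ has value at most $2\,\mathrm{ON}$. Apply Lemma~\ref{lem:core} to an optimal solution of~\eqref{eq:lp}. This gives a core $C$ of mass at most $M=M(k)$ with $W\le214\,\mathrm{ON}+W(C)$.

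Take $R$ from~\eqref{eq:param}. Define $\Pi$, $\mu$ and $\ell_a$ as in Lemma~\ref{lem:mass}, now for the large load $\Lambda=R$. In the solution attaining $\Pi$, each block carries a set of requests of mass at most $R$. Apply Lemma~\ref{lem:mass} inside each block, with load $1$ and with $e$ as its free parameter. The union of the resulting plans has value at least $\Pi/(16+\ln R)$. Hence $\Pi=O(\ln\ln M)\cdot\mathrm{ON}$. Put
\[
C'=\{a\in C:\ R\ell_a<w_a\le\Pi/R\}.
\]
By~\eqref{eq:top} and~\eqref{eq:length}, $W(C\setminus C')\le(1+2R)\Pi$. Therefore
\begin{equation}\label{eq:rest}
W\le W(C')+o\Big(\frac{\ln M}{\ln\ln M}\Big)\cdot\mathrm{ON}.
\end{equation}

We now give an algorithm for $C'$. By sorting $n$ uniform numbers, the seller can give the buyers independent uniform arrival times in $[0,1]$. Let $\theta(\tau)=\Pi M^{-\tau}$. A request $a\in C'$ is \emph{live} at time $\tau$ if
\[
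w_a/R\le\theta(\tau)<Rw_a .
\]
This range lies in $[\Pi/M,\Pi]$, so $a$ is live for a period of length $\gamma=2\ln R/\ln M$. For an arriving buyer $i$ of type $t$, draw at most one request, choosing $a=(i,t,I_a)\in C'$ with probability $x_a/f_i(t)$. If it is live, we say that it is \emph{attempted}, and we grant it if $I_a$ is free. Thus $a$ is attempted with probability $\gamma x_a$.

Condition on an attempt of $a$ at time $\tau$. This does not affect the attempts of other buyers. An interval that blocks $a$ contains an end slot of $I_a$ or lies inside $I_a$. By the slot constraints, the expected number of other attempts of the first kind is at most $2\gamma$. For the second kind, consider a time $\sigma\le\tau$. We have
\[
\theta(\sigma)\ge\theta(\tau)\ge w_a/R>\mu(I_a)\ge\pi_R(I_a).
\]
By~\eqref{eq:top}, the requests inside $I_a$ that are live at time $\sigma$ have value at most $\theta(\tau)$. Each has weight greater than $\theta(\sigma)/R$, so their mass is at most $RM^{\sigma-\tau}$. Integrating over $\sigma\le\tau$, the expected number of earlier attempts of this kind is at most $R/\ln M$. Hence
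\[
\mathrm{ON}\ge\gamma\Big(1-2\gamma-\frac{R}{\ln M}\Big)W(C')=(2-o(1))\frac{\ln\ln M}{\ln M}\,W(C').
\]
Together with~\eqref{eq:rest}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:randomlower}
In the market of Section~\ref{sec:lower}, let $T=D/\delta$ and let $n_0$ be sufficiently large in terms of $D$. In uniformly random order, every online algorithm has expected score at most $\delta(\log_2T+5)$.
\end{lemma}

\begin{proof}
At any step, call a node \emph{clean} if no buyer in its subtree has yet been served. The maximal clean nodes $r$ have total weight at most $1$. By Lemma~\ref{lem:tree}c), a buyer at $u$ can be served only if $u$ is the parent of such an $r$ or lies in the subtree of one. Call $u$ \emph{near} if it is such a parent, or if it lies in the subtree of $r$ and $\beta_u\ge\beta_r/T$. The near nodes have total weight at most $\log_2T+3$.

Serving a buyer at any other node scores less than $\beta_r/T$, and makes $r$ unclean for good. The internal nodes have total weight $D$. So these buyers contribute at most $D/T=\delta$ in all.

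Let $N'$ be the number of internal nodes, so that $n=n_0N'$. Before step $s$, let $\xi_s$ be the largest fraction of the remaining buyers who belong to one node. The expected score from near nodes at that step is at most $(\delta/n_0)\,\E[\xi_s]\,(\log_2T+3)$. The remaining buyers form a uniform sample without replacement, and $\xi_s\le1$. By the law of large numbers, $\frac1n\sum_s\E[\xi_s]\to1/N'$ as $n_0\to\infty$. So for large $n_0$, near nodes contribute at most $\delta(\log_2T+4)$.
\end{proof}

\begin{theorem}\label{thm:random}
Let independent buyers with finite distributions arrive in uniformly random order. There are adaptive prices that lose a factor of at most $(\frac12+o(1))\ln k/\ln\ln k$ in welfare. With public demands, the same holds for revenue. For neither objective can an individually rational online mechanism guarantee a smaller leading constant.
\end{theorem}

\begin{proof}
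We use the standard implementation of an optimal online policy by prices. Let $U(S,P)$ be the optimal expected online welfare when the slots $S$ are free and the buyers $P$ are still to come. When a buyer arrives and $P$ is the set of those after her, price each interval $I\subseteq S$ at
\[
U(S,P)-U(S\setminus I,P)\ge0 .
\]
Her best choice maximizes her value plus the continuation value. By backward induction, these prices obtain the optimal online welfare, and Lemma~\ref{lem:clock} applies.

In the virtual market, the same policy is a cost rule at each step. The history is independent of the value of the arriving buyer. So Lemma~\ref{lem:myerson} turns the expected virtual welfare into revenue.

The lower bound follows from Lemmas~\ref{lem:tree} and~\ref{lem:randomlower}, as in the proof of Theorem~\ref{thm:lower}, because $\log_2(D/\delta)=(2+o(1))\log_2D$.
\end{proof}

We do not claim that these adaptive prices can be computed in polynomial time.

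\section{Conclusion and Discussion}

For independent buyers, we have found the asymptotic worst-case cost of dividing and pricing a page before the buyers are known. The cost is a constant if the page has a bounded number of peaks or the ads have a bounded number of size classes. In general it is $(1+o(1))\ln k/\ln\ln k$. The lower order terms in our bounds are large and we have not optimized them. The right constant for a single peak remains open.

The welfare proofs treat each request separately. They use only that the buyer behind request $a$ values a block $B$ at no less than $v_aQ_{d_a}(B)$. So they also cover buyers who submit ads of several sizes, each with its own private value, and want one of them shown. This extension of the model was suggested in~\cite{DGSTZ}.

Our revenue results rely on virtual values, and hence on public demands. We do not know the corresponding loss when demands are private or when buyers have budgets.

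\end{document}
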